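\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathsf A}
\newcommand{\B}{\mathsf B}
\newcommand{\depth}{\operatorname{depth}}
\newcommand{\dom}{\operatorname{Dom}}

\title{A Short Proof of the Propagation Depth Lower Bound for Local Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Berkholz proved in 2014 that, for every fixed $k\geq 2$, there are binary
constraint networks with $n$ variables and $m$ values that the $k$-consistency
test refutes only after $\Omega(n^{k-1}m^{k-1})$ nested propagation steps. This
bound is optimal. We give a short, self-contained proof of it. Our networks
consist of cycles that are traversed in lock step, so that they form a counter
by the Chinese remainder theorem. The construction needs no increment gadgets
and no separate switches, and it is analyzed by a single invariant that works
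for all $k\geq 2$.
\end{abstract}

\section{Introduction}

In the \emph{constraint satisfaction problem} (CSP) we are given $n$ variables,
a domain of $m$ values and a set of constraints, and we look for an assignment
that violates none of them. The \emph{$k$-consistency test}~\cite{Freuder}
discards partial assignments that can be ruled out by looking at $k$ variables
at a time. It first discards those that violate a constraint. Then it repeatedly
discards an assignment to fewer than $k$ variables, together with its
extensions, if some further variable has no value left that can be added to it.
The network is refuted when the empty assignment is discarded.

Many such steps can be carried out simultaneously, but each has to wait for the
steps it depends on. The longest chain of dependencies, minimized over all ways
of refuting the network, is called the \emph{propagation depth}. It is a lower
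bound on the running time of every propagation algorithm for $k$-consistency,
however many processors are available. For fixed $k$ it is $O(n^{k-1}m^{k-1})$,
because no assignment has to be discarded twice. Berkholz~\cite{Ber14} showed
that binary networks attain this bound.

His networks implement a counter with $k-1$ places. They consist of $2(k-1)$
increment gadgets, one for each position at which a carry can stop, $2k-1$
switches, a winning gadget, and an initialization gadget with two more switches
inside. Each switch is defined by thirteen families of edges. The analysis
builds several kinds of partial strategies for a pebble game on each gadget and
then composes them.

We prove the same theorem with four kinds of constraints and one invariant. The
simplification has two sources. First, we count in residues modulo pairwise
coprime numbers, so there are no carries and all steps of the counter look
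alike. Second, we impose the pigeonhole condition that drives the switches
directly on the variables of the counter, so there are no gadgets whose
strategies have to be matched.

\section{Preliminaries}

Following Feder and Vardi~\cite{FV}, we write a constraint network as a pair of
finite relational structures $\A$ and $\B$ over the same signature. The elements
of $V(\A)$ are the \emph{variables}, those of $V(\B)$ are the \emph{values}, and
the solutions are the homomorphisms from $\A$ to $\B$. A structure is
\emph{binary} if its relations have arity at most two. We call a pair
$(u,v)\in R^{\A}$ an \emph{arc} with \emph{tail} $u$ and \emph{head} $v$. A
partial mapping $p$ from $V(\A)$ to $V(\B)$ \emph{violates} this arc if it is
defined on both ends and $(p(u),p(v))\notin R^{\B}$. All relations in our
construction have arity exactly two, so $p$ is a partial homomorphism if and
only if it violates no arc.

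\subsection{CSP-refutations}

We use the definition of propagation depth from~\cite{Ber14}, which builds
on~\cite{AKV}. A \emph{CSP-derivation} is a sequence of partial mappings from
$V(\A)$ to $V(\B)$, called lines. Each line $p$ is either an \emph{axiom}, that
is, not a partial homomorphism, or follows from earlier lines by the rule
\begin{equation}\label{eq:rule}
  \frac{p_b\cup\{u\mapsto b\}\quad\text{for all }b\in V(\B)}{p},
  \qquad\text{where $u\in V(\A)$ and all $p_b\subseteq p$.}
\end{equation}
A \emph{CSP-refutation} is a derivation of $\emptyset$. The \emph{width} of a
derivation is the largest size of a line that is not an axiom. Its \emph{depth}
is the length of a longest path in the acyclic graph that links each line to its
premises. The $k$-consistency test refutes $(\A,\B)$ precisely when there is a
CSP-refutation of width at most $k-1$. In that case the \emph{propagation depth}
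$\depth^k(\A,\B)$ is the least depth of such a refutation.

\subsection{Results and Related Work}

We give a new proof of the following theorem.

\begin{theorem}[Berkholz~\cite{Ber14}]\label{thm:main}
Let $k\geq 2$. There are $\varepsilon>0$ and $n_0,m_0\in\mathbb N$, depending
only on $k$, with the following property. For all $n\geq n_0$ and $m\geq m_0$
there are binary structures $\A_n$ and $\B_m$, with exactly $n$ and $m$
elements, that are refuted by the $k$-consistency test and satisfy
\[
  \depth^k(\A_n,\B_m)\geq\varepsilon\, n^{k-1}m^{k-1}.
\]
\end{theorem}

For fixed $k$ our signature is fixed, $\A_n$ depends only on $n$, and $\B_m$
depends only on $m$. The structures in~\cite{Ber14} are vertex-colored graphs.
Appendix~\ref{sec:graphs} shows that ours can be put into this form as well.

Two special cases preceded~\cite{Ber14}. Ladkin and Maddux~\cite{LM} obtained
the bound $\Omega(n^2)$ for $k=3$ and a fixed domain. The case $k=2$ is treated
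by Berkholz and Verbitsky~\cite{BV}, and~\cite{Ber14} refers to their paper for
it. We know of no earlier proof for general $k$ other than that of Berkholz.

Several of our ingredients are borrowed. From~\cite{Ber14} we keep the plan of
storing a counter in $k-1$ pebbles, and the use of blank values to answer
unintended moves. Our slots are the pigeonhole indices of the switch
in~\cite{Ber13,Ber14}, which descends from a gadget of Kolaitis and
Panttaja~\cite{KP}. A variable that selects one of two copies appears in the
initialization gadget of~\cite{Ber13,Ber14}, and our variable $y$ is a variant
of the winning gadget of~\cite{Ber14}. For $k=2$, playing two cycles of coprime
lengths against each other is the Co-Wheels example of~\cite{BV}.

Folding the rows of a long strip with different periods is the compression
technique of Grohe, Lichter, Neuen and Schweitzer~\cite{GLNS}. They used it to
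show that the $k$-dimensional Weisfeiler--Leman algorithm can need
$\Omega(n^{k/2})$ iterations, and de~Rezende et al.~\cite{dR} developed it
further to obtain trade-offs for resolution. Recently Curticapean, Liu, Neuen
and Seppelt~\cite{CLNS} raised the Weisfeiler--Leman bound to $\Omega(n^{k-1})$
for fixed $k\geq3$ by encoding a binary counter in parity equations. These
results concern other games, and our proof does not rely on them.

\subsection{The Existential Pebble Game}

The \emph{existential $k$-pebble game} of Kolaitis and Vardi~\cite{KV95,KV00}
has two players, Spoiler (he) and Duplicator (she). A \emph{position} is a
partial mapping $p$ from $V(\A)$ to $V(\B)$ with $|p|\leq k$, and we refer to
its pairs as \emph{pebbles}. The game starts at $\emptyset$. In each round
Spoiler keeps a subset $q$ of the current position with $|q|\leq k-1$ and names
a variable $u\notin\dom(q)$. Duplicator answers with a value $b$, and the new
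position is $q\cup\{u\mapsto b\}$. Spoiler wins as soon as the position is not a
partial homomorphism.

Refutations and strategies for Spoiler correspond to each other
(see~\cite{Ber14}). Appendix~\ref{sec:game} contains the routine proof.

\begin{lemma}\label{lem:game}
If Spoiler can force a win in the existential $k$-pebble game on $\A$ and $\B$
within some number of rounds, then there is a CSP-refutation of width at most
$k-1$. If such a refutation has depth $d$, then he can force a win within $d$
rounds.
\end{lemma}

\section{The Construction}

\subsection{Overview of the Construction}

Let $K:=k-1\geq1$. Fix pairwise coprime positive integers
$a_0,\dots,a_{K-1}$, $b_0,\dots,b_{K-1}$ and let $N$ be their product. Reading
the indices of $a$ and $b$ modulo $K$, we define for every integer $t\geq0$
\[
  x_t:=t\bmod 3Ka_t \qquad\text{and}\qquad w_t:=t\bmod Kb_t .
\]
The numbers $x_t$ will serve as variables, and we call the numbers $w_t$
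\emph{digits}. Both $x_t$ and $w_t$ determine $t$ modulo $K$. Hence
\begin{equation}\label{eq:period}
  x_s=x_t\iff 3Ka_t\mid s-t,
  \qquad\qquad
  w_s=w_t\iff Kb_t\mid s-t.
\end{equation}
In particular, $x_t$ determines $x_{t+K}$, and $w_t$ determines its
\emph{successor} $w_{t+K}$. Under these maps the variables form $K$ cycles of
lengths $3a_i$, and the digits form $K$ cycles of lengths $b_i$.

A \emph{window at time $s$} is a set of $K$ pebbles that gives $x_t$ the digit
$w_t$ for $s\leq t<s+K$. Spoiler will be able to obtain a window at time $1$, to
advance a window by one time step per round, and to win from a window at time
$0$. By coprimality, a window returns to its state at time $0$ only at multiples
of $N$.

We have to exclude two shortcuts. First, Spoiler might advance on one cycle
while standing still on the others. To prevent this, each value carries one of
$K$ \emph{slots} besides its digit, and a digit is passed along a cycle only
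between values in the same slot. Duplicator can escape to a blank value in
another slot unless a whole window blocks all $K$ slots. Second, Spoiler might
mix pebbles that he has advanced with new ones from time $1$. To prevent this,
we take two copies of the counter and let Duplicator select the copy in which he
may start.

\subsection{The Structures}

Let $n$ and $m$ be integers with
\begin{equation}\label{eq:size}
  n\geq 3+6\sum_{i<K}a_i
  \qquad\text{and}\qquad
  m\geq K\Bigl(1+\sum_{i<K}b_i\Bigr).
\end{equation}

\paragraph{Variables.}
A \emph{ring} consists of the $3\sum_i a_i$ variables $x_t$ and one more
variable $y$. The $n$ elements of $\A$ are two disjoint rings, numbered $0$ and
$1$, a variable $z$, and as many isolated variables as needed. We write $x^j_t$
for the copy of $x_t$ in ring $j$, and omit $j$ when the ring is clear.

\paragraph{Values.}
Each of the $m$ elements of $\B$ is given a slot in $\{1,\dots,K\}$, and is
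either given a digit or declared \emph{blank}. We do this so that every
combination occurs at least once, which is possible by~\eqref{eq:size}. Blank
values \emph{select} ring $0$, and all other values select ring $1$.

\paragraph{Constraints.}
There are three relation symbols for arcs inside the rings. In $\A$, each of
them holds on the arcs listed below, in both rings. In $\B$, each of them
contains \emph{all pairs of values in different slots}, and those pairs in the
same slot that meet the condition in the last column.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\quad}l@{\quad}p{5.6cm}}
\hline
 & arcs & condition if the slots are equal\\
\hline
\emph{guard} & $(x_t,x_{t+d})$, $t\geq0$, $0<d<K$ & the tail is blank\\
\emph{step}  & $(x_t,x_{t+K})$, $t\geq0$ & the tail is blank, or the head has
               the successor of the tail's digit\\
\emph{stop}  & $(x_t,y)$, $0\leq t<K$ & the tail has none of the digits
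               $w_0,\dots,w_{K-1}$\\
\hline
\end{tabular}
\end{center}
Finally, for $j\in\{0,1\}$ and $1\leq t\leq K$ there is a \emph{start} arc
$(z,x^j_t)$ with a relation symbol of its own. It requires that the head has
digit $w_t$ if the tail selects ring $j$. This completes the definition of $\A$
and $\B$.

We divide each ring into \emph{layers} indexed by $\mathbb Z/3K\mathbb Z$,
putting $x_t$ into layer $t$ and $y$ into layer $K$. This is well defined
by~\eqref{eq:period}. Two properties can be read off the table.
\begin{enumerate}
\item[(P1)] An arc inside a ring can be violated only if its ends have the same
slot and its tail is not blank.
\item[(P2)] Every arc inside a ring leads between $1$ and $K$ layers forward.
Guard arcs lead fewer than $K$ layers forward, and step arcs exactly $K$.
\end{enumerate}
As there are $3K$ layers, it follows that there are no loops and that any two
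variables are joined by at most one arc.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:main}
In the existential $(K+1)$-pebble game on $\A$ and $\B$,
\begin{enumerate}
\item[(i)] Spoiler can force a win within a bounded number of rounds, and
\item[(ii)] Duplicator can survive $N-1$ rounds.
\end{enumerate}
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
Fix distinct primes $\pi_0,\dots,\pi_{K-1},\rho_0,\dots,\rho_{K-1}$, and let
$n\geq n_0:=9K$ and $m\geq m_0:=2K^2$. Let $a_i\geq1$ be the largest power of
$\pi_i$ that is at most $n/(9K)$, and let $b_i\geq1$ be the largest power of
$\rho_i$ that is at most $m/(2K^2)$. These numbers are pairwise coprime. They
satisfy~\eqref{eq:size} because $3+2n/3\leq n$ and $K+m/2\leq m$. Let $\A_n$ and
$\B_m$ be the resulting structures. By Lemmas~\ref{lem:game}
and~\ref{lem:main}, the $k$-consistency test refutes them, and
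\[
  \depth^k(\A_n,\B_m)\;\geq\;N\;\geq\;
  \prod_{i<K}\frac{n}{9K\pi_i}\cdot\frac{m}{2K^2\rho_i}
  \;=\;\varepsilon\,n^{k-1}m^{k-1},
\]
where $\varepsilon:=\prod_{i<K}(18K^3\pi_i\rho_i)^{-1}$.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:main}\,(i)]
We follow a play for as long as Duplicator violates no arc. Spoiler pebbles $z$
and then $x_1,\dots,x_K$ in the ring selected by her answer. The start arcs give
him a window at time $1$.

Suppose that he has a window at time $s$. The guard arcs force its $K$ pebbles
into distinct slots, so every slot is taken. He keeps the window and pebbles
$x_{s+K}$. The guard arcs exclude the slots of $x_{s+1},\dots,x_{s+K-1}$, so
Duplicator must use the slot of $x_s$. The step arc then forces the digit
$w_{s+K}$, and Spoiler has a window at time $s+1$.

In this way he reaches a window at time $3KN$, which by~\eqref{eq:period} is a
window at time $0$. He keeps it and pebbles $y$. Any answer shares its slot with
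one of $x_0,\dots,x_{K-1}$ and violates a stop arc.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:main}\,(ii)]
Call a position \emph{$r$-safe} if it is a partial homomorphism and there are
$j\in\{0,1\}$ and $\tau\in\{0,\dots,r\}$ such that the following hold.
\begin{enumerate}
\item[(a)] If $z$ is pebbled, then its value selects ring $j$.
\item[(b)] In ring $j$, a pebble on $x_t$ with $1\leq t\leq K$ has digit $w_t$,
and all other pebbles are blank.
\item[(c)] In ring $1-j$, each non-blank pebble lies on $x_t$ and has digit
$w_t$ for some $t\geq1$ with $\tau\leq t\leq\tau+K$.
\end{enumerate}
The empty position is $0$-safe, and subsets of $r$-safe positions are $r$-safe.
Let $p$ be $r$-safe with $|p|\leq K$ and $r+1<N$, and let $u\notin\dom(p)$. It
suffices to find an answer to $u$ that makes the position $(r+1)$-safe.

If ring $j$ holds $K$ pebbles, then there are no other pebbles, and (b) shows
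that (a)--(c) also hold with $(1-j,0)$ in place of $(j,\tau)$. We may therefore
assume that ring $j$ holds fewer than $K$ pebbles.

\medskip\noindent
\textbf{Case 1: $u$ lies in neither ring.}
Duplicator answers with a value that selects ring $j$. By (b), no start arc is
violated.

\medskip\noindent
\textbf{Case 2: $u$ lies in ring $j$.}
She answers with the digit or blank prescribed by (b), in a slot that no pebble
in ring $j$ uses. This violates no start arc, and by (P1) no other arc.

\medskip\noindent
\textbf{Case 3: $u$ lies in ring $1-j$.}
By (a), no answer violates a start arc. If some blank answer violates no arc at
all, she gives it.

Otherwise, for each of the $K$ slots, a blank answer in that slot violates an
arc. By (P1) this arc has head $u$, and its tail carries a non-blank pebble in
that slot. So $p$ consists of exactly these $K$ pebbles, one in each slot. By
(c) they lie on $x_t$ and have digit $w_t$ for $K$ different times $t\geq1$ in
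$\{\tau,\dots,\tau+K\}$. By (P2) they all lie in the $K$ layers preceding that
of $u$, so the times $\tau$ and $\tau+K$ do not both occur. Consequently $p$ is
a window at a time $s\in\{\tau,\tau+1\}$, and $u$ lies in layer $s+K$. Note that
$1\leq s\leq r+1<N$.

Suppose that $u=y$. Then $3K\mid s$, since $y$ lies in layer $K$. The violated
arcs are stop arcs, so the variables of the window are among $x_0,\dots,x_{K-1}$
and its digits are among $w_0,\dots,w_{K-1}$. Comparing indices modulo $K$ gives
$x_{s+i}=x_i$ and $w_{s+i}=w_i$ for $0\leq i<K$. By~\eqref{eq:period}, all $a_i$
and $b_i$ divide $s$. They are pairwise coprime, so $N\mid s$, which contradicts
$1\leq s<N$.

Hence $u\neq y$. The arc from $x_s$ to $u$ leads $K$ layers forward, so it is a
step arc and $u=x_{s+K}$. Duplicator answers with the digit $w_{s+K}$ in the
slot of $x_s$. This satisfies the step arc, which is the only arc between $x_s$
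and $u$. All other pebbles are in different slots, so by (P1) no arc is
violated. The new position satisfies (a)--(c) with $s\leq r+1$ in place of
$\tau$.
\qed\end{proof}

\section{Conclusion}

We have reproved the optimal lower bound $\Omega(n^{k-1}m^{k-1})$ on the
propagation depth of $k$-consistency on binary networks, for every fixed
$k\geq2$. In the ring where the counter runs, Duplicator answers with a blank
whenever she can. Spoiler can prevent this only by spending all his pebbles on
one step of the counter, and coprimality makes the number of steps as large as
required.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:game}}\label{sec:game}

We show by induction on $r$ that if Spoiler can force a win from $p$ within $r$
rounds, then some subset of $p$ has a derivation of width at most $k-1$. The
case $p=\emptyset$ is the first claim. If $p$ is not a partial homomorphism,
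then it is an axiom. Otherwise let Spoiler's first move be to keep
$q\subseteq p$ and name $u$. By induction, for every value $b$ some subset of
$q\cup\{u\mapsto b\}$ has a derivation of width at most $k-1$. If one of these
subsets is undefined on $u$, then it is a subset of $p$ and we are done. If not,
rule~\eqref{eq:rule} derives $q$ from them, and $|q|\leq k-1$.

For the second claim, Spoiler walks through the refutation from $\emptyset$
towards the axioms, so that his current line $p$ is always a subset of the
position. If $p$ is an axiom, he has won. Otherwise $|p|\leq k-1$, and $p$ was
derived by~\eqref{eq:rule} for some variable $u$. If $u\in\dom(p)$, then the
premise for $b=p(u)$ is a subset of $p$, and he passes to it without playing. If
$u\notin\dom(p)$, he keeps $p$, names $u$, and passes to the premise for
Duplicator's answer. Each round uses an edge of a path of length at most $d$.
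\qed

\subsection{Vertex-Colored Graphs}\label{sec:graphs}

Theorem~\ref{thm:main} also holds for undirected graphs with $O(k)$ vertex
colors. Color $\A$ with $6K+3$ colors. In each ring, use one color for the
variables $x_t$ of each layer and one for $y$. Use the last color for $z$ and
the isolated variables. No arc joins two variables of the same color. All arcs
between two given colors have the same direction and the same relation symbol,
and this pattern depends only on $K$.

Let $G$ be the undirected graph underlying $\A$, with this coloring. Let $H$
have a vertex $(\alpha,b)$ of color $\alpha$ for each color $\alpha$ and each
$b\in V(\B)$. Join $(\alpha,b)$ and $(\beta,b')$ if $\A$ has an arc with symbol
$R$ from color $\alpha$ to color $\beta$ and $(b,b')\in R^{\B}$. Then $p$ is a
partial homomorphism from $\A$ to $\B$ if and only if
$u\mapsto(\operatorname{color}(u),p(u))$ is one from $G$ to $H$. An answer of
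the wrong color loses at once, so Lemma~\ref{lem:main} holds for $G$ and $H$.

To give $H$ exactly $m$ vertices, start from $\B_{\lfloor m/(6K+3)\rfloor}$ and
add isolated vertices of a new color. This changes only $\varepsilon$ and $m_0$.

\end{document}
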